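\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Fej}{\mathrm{Fej}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Implicit Bias Can Be Described?\\ The Exact Answer for Gradient Descent on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on smooth convex losses does not minimize any fixed regularizer. This leaves open whether a regularizer that may inspect the training loss can describe the solution, at least approximately. We determine how much can be described in the worst case. Classically, the limit of gradient descent is at least as close as the initialization to every minimizer. Call the minimizers with this property the \emph{Fej\'er set}. We prove that, for every prescribed set of minimizers, gradient descent can end arbitrarily close to any point of the Fej\'er set, and that $2^{d^{\Omega(1)}}$ local queries to the loss, in dimension $d$, can leave an observer with no information about which point this is. Hence no regularizer computed from that many queries narrows down the Fej\'er set. For losses given by polynomial-time programs, telling any two of its points apart is PSPACE-hard. In particular, the classical factor $2$ between the norm of the solution and the minimal norm cannot be improved efficiently. All these results hold at constant accuracy, although the dynamics are nonexpansive. Our losses converge very slowly, and we show that this is necessary.
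\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit we get. The study of \emph{implicit bias} tries to summarize this decision by a regularizer, and then to deduce generalization from the regularizer. For Gradient Descent (GD) this has succeeded in important cases: least squares leads to the solution of minimal norm, and separable logistic regression leads to the direction of maximal margin \citep{soudry}.

\citet{dauber} showed that the approach fails for general convex losses: no admissible regularizer, fixed in advance, is minimized by GD on all smooth convex functions. \citet{vardi} reached a similar conclusion for a ReLU neuron, and proposed two ways forward. One is to describe the bias only \emph{approximately}. The other is to let the regularizer \emph{depend on the data} in a simple way. Some notion of simplicity is needed, because the distance to the output of the algorithm is itself a data-dependent regularizer.

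Smooth convex losses are where these relaxations have their best chance. Here a step of GD never increases the distance between two points, so small errors stay small. This property also gives one description for free. Starting from the origin, GD converges to a minimizer $w_F$ with
\begin{equation}\label{eq:fejer}
\|w_F-y\|\le\|y\|\qquad\text{for every minimizer } y .
\end{equation}
This is Fej\'er monotonicity. It implies, for example, that $\|w_F\|$ is at most twice the minimal norm. Can anything more be said about $w_F$, short of running GD? We show that in the worst case the answer is no, even with both relaxations at once.

\subsection{Contributions}

\paragraph{The exact implicit bias.}
Fix any bounded closed convex set $K$. We show that, up to any accuracy, each point of $K$ that satisfies \eqref{eq:fejer} is the limit of GD on a smooth convex loss whose set of minimizers is $K$. Moreover, the losses can be drawn at random so that all these destinations look the same. An observer may know $K$, use randomness, and examine the loss near $Q$ points of its choice. It still learns nothing about the destination, in dimension only polylogarithmic in $Q$.

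\paragraph{Sample-dependent regularizers.}
We then consider arbitrary regularizers whose value is computed from $Q$ such examinations. For each of them we find a loss on which the solutions that are as good as that of GD, in both loss and penalty, come close to \emph{every} point allowed by \eqref{eq:fejer}. This set of solutions can be too large to guarantee generalization, in the sense of \citet{dauber}. Their analogous result relies on the sampling noise of SGD, and concerns regularizers that do not see the sample. Ours holds for deterministic GD on one smooth function.

\paragraph{Losses given by programs.}
Access to the code of the loss does not help either. For losses whose values and gradients are computable in polynomial time, it is PSPACE-hard to distinguish any two given destinations allowed by \eqref{eq:fejer}. This is an optimal inapproximability result: the norm of the solution is known up to a factor $2$, and any smaller constant factor is PSPACE-hard.

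\paragraph{Implicit bias at finite time.}
Our losses are artificial, and GD needs time exponential in a power of $Q$ to converge on them. The slowness is unavoidable. The $T$-th iterate of GD is always approximated by a chain of $O(\log T)$ ridge-regularized problems. So the cost of describing GD is governed by $\log T$, and no bound polynomial in the dimension survives as $T\to\infty$.

\subsection{Related work}

\citet{suggala} and \citet{dauber} gave examples in which the gradient method misses the nearest minimizer $w^\star$. The construction of the latter misses by $0.025\|w^\star\|$; ours approaches the largest possible distance, $\|w^\star\|$. \citet{kale} ruled out regularizers with a sample-dependent coefficient, for losses that are convex only in expectation. On the positive side, \citet{vardi} used \eqref{eq:fejer} to obtain the factor $2$ for a single neuron, and \citet{ji} related the direction of GD to the regularization path when no minimizer exists. A separate line of work shows that GD and empirical risk minimizers can overfit convex losses \citep{feldman,amir,burla}.

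The closest hardness result is that of \citet{crw}: online gradient descent, cycling through an adversarially ordered sample, simulates polynomial-space computation. \citet{fghs} treat the search for a stationary point of a non-convex function, at inverse-exponential accuracy. In our setting there is one smooth convex function, its minimizers are known, and the accuracy is constant.

Several ingredients are borrowed. Moving through orthogonal directions by nearly lossless quarter turns underlies the counterexamples of \citet{baillon} and \citet{hundal}. Convex functions with prescribed descent curves were built by \citet{durand} and \citet{bolte}. We use the secret sharing of \citet{shamir79}, the proof of $\mathrm{IP}=\mathrm{PSPACE}$ \citep{shamir92,shen}, and nearly orthogonal vectors made from graphs of polynomials, as in \citet{devore}. Deriving hardness of approximation from interactive proofs for PSPACE goes back to \citet{cfls}. Our finite-time bound is a variant of the error estimates of \citet{nsv}.

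\section{Preliminaries}

\subsection{The Setup: Smooth Convex Losses}

A \emph{loss} is a convex function $F:\R^d\to\R_+$ with a $1$-Lipschitz gradient and a nonempty set of minimizers $K$. We write $\Pi_C$ for the Euclidean projection on a closed convex set $C$, and $w^\star=\Pi_K(0)$. For $k\le d$ we identify $\R^k$ with the span of the first $k$ coordinates of $\R^d$.

We think of $F$ as an empirical risk. To place our lower bounds in stochastic convex optimization, take the distribution concentrated on $F$. Then every sampled loss equals $F$, and SGD coincides with GD.

\subsection{Gradient Descent and the Fej\'er Set}

For a step size $\eta\in(0,1]$, GD is the iteration
\[
w^{(0)}=0,\qquad w^{(t+1)}=w^{(t)}-\eta\nabla F(w^{(t)}).
\]
The map $w\mapsto w-\eta\nabla F(w)$ is nonexpansive and fixes $K$, and the iterates converge to a point $w_F\in K$ \citep[see][]{bc}. Their averages have the same limit. It follows that $w_F$ lies in the \emph{Fej\'er set}
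\[
\Fej(K)=\{z\in K:\ \|z-y\|\le\|y\|\ \ \forall y\in K\}=\{z\in K:\ \|z\|^2\le2\ip zy\ \ \forall y\in K\}.
\]
This set is convex and contains $w^\star$. Two examples with $\Fej(K)=K$ are the interval $[\frac12,1]$ and the disc
\[
K_k=\{\sqrt3/2\}\times\{y\in\R^k:\|y\|\le1/2\}.
\]

\section{Regularization}

\subsection{Sample-Dependent Regularizers}

We measure the dependence of a regularizer on the data by how much of the loss it has to inspect. We use the strongest local oracle in the sense of \citet{ny}.

\begin{definition}
A \emph{probe} of $F$ at $x$ returns the germ of $F$ at $x$: two losses give the same answer exactly when they agree on a neighborhood of $x$. A \emph{$Q$-probe regularizer} is a function $r(F,w)\in\R$ that, given $w$, is computed deterministically from at most $Q$ adaptively chosen probes of $F$.
\end{definition}

A probe reveals the value and all existing derivatives exactly, and it need not be made near $w$. We assume no convexity, continuity or computability of $r$. A fixed regularizer needs no probes. A gradient-norm penalty \citep{barrett} or the trace of the Hessian needs one. The distance to the output of any deterministic method that evaluates $Q$ gradients needs $Q$.

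\subsection{Competitive Solutions}

Following \citet{dauber}, we judge a regularizer by the set of solutions that it fails to rank below that of GD:
\[
K_{F,r}=\{w:\ F(w)\le F(w_F),\ \ r(F,w)\le r(F,w_F)\}.
\]
It describes GD approximately if $K_{F,r}$ has small diameter. To explain generalization, it should at least avoid the following situation.

\begin{definition}[\citealp{dauber}]
A set is \emph{$(n,\epsilon_0)$-statistically complex} if some distribution over convex $1$-Lipschitz functions has this property: with probability at least $1/10$ over $n$ independent draws, the set contains a point of empirical loss $0$ and expected loss above $\epsilon_0$.
\end{definition}

\section{Results}

\subsection{The Exact Implicit Bias}

Our main result says that every point of the Fej\'er set is a possible destination, and that probes do not reveal which.

\begin{theorem}\label{thm:main}
Let $K$ be a nonempty closed convex subset of the unit ball of $\R^k$, let $0<\epsilon<1$, and let $Q\ge2$. There are $d\le\mathrm{poly}(k,1/\epsilon,\log Q)$, $T_0\le\exp(\mathrm{poly}(k,1/\epsilon,Q))$, and for each $z\in\Fej(K)$ a finitely supported distribution $\cD_z$ over losses on $\R^d$, such that:
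\begin{enumerate}
\item Every $F$ in the support of $\cD_z$ has exactly $K$ as its set of minimizers.
\item On every such $F$, GD with any $\eta\in(0,1]$ satisfies $\|w^{(t)}-z\|\le\epsilon$ for all $t\ge T_0/\eta$.
\item For any randomized algorithm that makes at most $Q$ probes of $F\sim\cD_z$, the distribution of its output does not depend on $z$.
\end{enumerate}
\end{theorem}

For fixed $K$ and $\epsilon$ the theorem allows $Q=2^{d^{\Omega(1)}}$; we have not optimized the exponent. Already its first two items identify the closure of the set of all limits of GD, over all dimensions and all losses minimized on $K$, as $\Fej(K)$. For $K=[\frac12,1]$ they show that the bounds $\|w_F\|\le2\|w^\star\|$ and $\|w_F-w^\star\|\le\|w^\star\|$ are sharp.

\subsection{Sample-Dependent Implicit Regularization}

Minimizing a regularizer compares its values at all points, and so involves infinitely many probes in total. Nevertheless it gains nothing.

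\begin{theorem}\label{thm:reg}
For $K,\epsilon,Q$ as above there is $d\le\mathrm{poly}(k,1/\epsilon,\log Q)$ with the following property. For every $\eta\in(0,1]$ and every $Q$-probe regularizer $r$ on $\R^d$, there is a loss $F$ with set of minimizers $K$ such that every point of $\Fej(K)$ is within distance $\epsilon$ of $K_{F,r}$.
\end{theorem}

The regularizer may be tailored to $K$ and $\eta$. The conclusion is best possible, since $r(F,w)=\dist(w,\Fej(K))$ gives $K_{F,r}=\Fej(K)$. Taking $K$ to be a disc yields both kinds of failure studied by \citet{dauber}.

\begin{corollary}\label{cor:gen}
For all $n\ge1$ and $Q\ge2$ there is $d\le\mathrm{poly}(n,\log Q)$ such that, for every $\eta\in(0,1]$ and every $Q$-probe regularizer $r$ on $\R^d$, some loss $F$ with minimizers in the unit ball satisfies:
\begin{enumerate}
\item The set $K_{F,r}$ is $(n,1/20)$-statistically complex.
\item If $r(F,\cdot)-\frac\lambda2\|\cdot\|^2$ is convex for some $\lambda>0$, then there is $w_r$ with
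\[
F(w_r)\le F(w_F)\quad\text{and}\quad r(F,w_r)\le r(F,w_F)-\lambda/10 .
\]
\end{enumerate}
\end{corollary}

\subsection{Losses Given by Programs}

Call a family of losses $F_\Phi$, indexed by strings, \emph{efficient} if one algorithm does the following. Given $\Phi$, a rational point $w$ and an integer $\ell$, it returns $F_\Phi(w)$ and each coordinate of $\nabla F_\Phi(w)$ in floating point with \emph{relative} error $2^{-\ell}$. Its running time is polynomial in $\ell$ and in the lengths of $\Phi$ and $w$. We insist on relative error so that no hardness can be hidden in terms too small to compute.

\begin{theorem}\label{thm:pspace}
Fix a rational polytope $K$ in the unit ball, rational points $z_0,z_1\in\Fej(K)$, and $\epsilon>0$. There is an efficient family of losses $F_\Phi$, indexed by closed quantified Boolean formulas, of dimension polynomial in $|\Phi|$, all with set of minimizers $K$, such that for every $\eta\in(0,1]$:
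\[
\|w_{F_\Phi}-z_1\|\le\epsilon\ \text{ if $\Phi$ is true},\qquad \|w_{F_\Phi}-z_0\|\le\epsilon\ \text{ if $\Phi$ is false}.
\]
\end{theorem}

With $K=[z_0,z_1]=[\frac12,1]$, it is PSPACE-hard to place $\|w_F\|$ in an interval whose endpoints have a fixed ratio below $2$. The theorem also applies to any $1$-Lipschitz regularizer computable in polynomial time from $\Phi$ and $w$. Comparing its values at $z_0$ and $z_1$ to accuracy $\epsilon$ cannot decide $\Phi$ unless $\mathrm P=\mathrm{PSPACE}$. So on some instance the wrong endpoint has penalty at most $3\epsilon$ above that of GD.

\subsection{Implicit Bias at Finite Time}

\begin{theorem}\label{thm:chain}
Let $F$ be a loss with $\|w^\star\|\le1$, let $0<\epsilon<1$, and let $T>t_0=\lceil3/\epsilon^2\rceil$. There are $J=O(\epsilon^{-2}\log T)$ and numbers $h_j>0$, depending only on $\eta,\epsilon,T$, such that the chain
\[
y_0=w^{(t_0)},\qquad y_{j+1}=\arg\min_w\Big\{F(w)+\frac1{2h_j}\|w-y_j\|^2\Big\}
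\]
satisfies $\|y_J-w^{(T)}\|\le\epsilon$.
\end{theorem}

Each link is a nonexpansive map of $y_j$ and can be computed by the ellipsoid method. Thus $\mathrm{poly}(d,1/\epsilon,\log T)$ probes locate $w^{(T)}$. For fixed $K$ and $\epsilon$ small relative to the diameter of $\Fej(K)$, the time $T_0$ in Theorem~\ref{thm:main} must therefore be exponential in a power of $Q$.

\section{Constructions}

This section explains the ideas. Complete proofs are in the appendices.

\subsection{Computing Without Amplification}

\paragraph{Warm-up: making GD follow a polygon.}
Call points $x_0,\dots,x_N$ and closed convex sets $C_1,\dots,C_N$ a \emph{monotone path} if
\begin{equation}\label{eq:path}
x_i=\Pi_{C_i}(x_{i-1})\qquad\text{and}\qquad x_{i'}\in C_i\ \text{ for all } i'\ge i .
\end{equation}
On the loss $\sum_i\mu^i\dist(w,C_i)^2$ with tiny $\mu$, GD handles the terms in order, and so follows the polygon. Our basic path is a \emph{transfer}. It turns a vector by a right angle while spiraling slightly inward. It loses little length, and all its sets contain a small ball around the origin. Because of this ball, later motion in nearly orthogonal directions does not reactivate them. This lets us fit exponentially many transfers into polynomially many dimensions.

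\paragraph{The obstacle.}
The usual way to prove hardness at constant accuracy is to compute an answer in a tiny coordinate and then amplify it. A nonexpansive map cannot amplify. The answer has to be assembled from exponentially many tiny pieces, with almost no loss of length along the way.

\paragraph{Decoding a tree.}
Represent the elements of a field of size $q$ by orthogonal unit vectors. Suppose the $q$ children of a node hold the values of a low-degree polynomial, each with length $q^{-1/2}$. Together they form a unit vector, and different polynomials give nearly orthogonal vectors. Mapping this vector to a symbol that is any function of the polynomial is then nearly nonexpansive, and one transfer does it. Yet a few children reveal nothing about the leading coefficient. Recursion gives Theorem~\ref{thm:main}. The prover's messages in the interactive proof for PSPACE form a tree of the same kind, which gives Theorem~\ref{thm:pspace}.

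\subsection{Reaching the Whole Fej\'er Set}

The tree turns a known unit vector into a vector that encodes a secret $a$. To move to a target $z_a$ we run many small copies in a pipeline. Each copy is charged with the input vector, decodes the tree, and trades the result for its share of $z_a$. Charging one copy moves away from $K$, which GD cannot do. But we charge some copies while discharging others, in one joint step. Averaged over the pipeline, the condition for this step to approach $y\in K$ becomes $\|z_a\|^2<2\ip{z_a}y$. This is the inequality that defines the Fej\'er set.

\appendix

\section{Technical Background}

\subsection{Graphs of Polynomials}

Let $\FF$ be a field with $q$ elements. For a word $v=(c_1,\dots,c_j)\in\FF^j$ with $j<L$, let $u_v\in\R^{\FF\times\FF}$ be $q^{-1/2}$ times the indicator of the graph of $c_1X^{j-1}+\dots+c_j$. The empty word gives the zero polynomial. These are unit vectors. For distinct words of equal length,
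\begin{equation}\label{eq:code}
0\le\ip{u_v}{u_{v'}}\le L/q,\qquad\text{and}\qquad \ip{u_v}{u_{v'}}=0\ \text{ if they differ only in the last letter.}
\end{equation}

\begin{theorem*}[\citealp{gs}]
Given $Y\subseteq\FF\times\FF$ and $L\ge1$, the polynomials of degree at most $L$ whose graphs contain more than $\sqrt{L|Y|}$ points of $Y$ can be listed in time polynomial in $q$.
\end{theorem*}

\begin{lemma}\label{lem:list}
Let $0<\gamma<1$, $q\ge L(8/\gamma)^6$, $\|y\|\le1$ and $j<L$. At most $32/\gamma^2$ words $v\in\FF^j$ satisfy $|\ip{u_v}y|>\gamma/4$. For rational data they can be listed in time polynomial in $q$ and the input length.
\end{lemma}

\begin{proof}
If there are $M$ such words, sum their vectors with suitable signs. By \eqref{eq:code}, $(M\gamma/4)^2\le M+M^2\gamma^2/32$, which gives the bound. Next let $Y$ be the set of coordinates where $|y|\ge\gamma/(8\sqrt q)$, so $|Y|\le64q/\gamma^2$. The other coordinates contribute at most $\gamma/8$ to $|\ip{u_v}y|$. By Cauchy--Schwarz, the graph of each word sought has more than $\gamma^2q/64\ge\sqrt{L|Y|}$ points in $Y$. List these polynomials and test each one.
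\end{proof}

\subsection{A Statistically Complex Set}

The following is the construction of \citet{feldman}, with room for perturbations.

\begin{lemma}\label{lem:feldman}
A set that contains a point within $1/20$ of every point of $K_{6n}$ is $(n,1/20)$-statistically complex.
\end{lemma}

\begin{proof}
Let $k=6n$. Hoeffding's inequality and greedy selection give $Y\subseteq\{\pm k^{-1/2}\}^k$ with $|Y|\ge e^{k/8}\ge2^n$ and pairwise inner products at most $1/2$. For a uniformly random subset $V\subseteq Y$, let
\[
f(w;V)=\max\big\{0,\ \max_{y\in V}\ip{(0,y)}w-0.3\big\}.
\]
Let $w_y$ be within $1/20$ of $(\sqrt3/2,y/2)$. Then $f(w_y;V)=0$ if $y\notin V$, and $f(w_y;V)\ge0.15$ otherwise. So $w_y$ has expected loss at least $0.075$. With probability at least $1-(1-2^{-n})^{2^n}>1/2$, some $y$ is missed by all $n$ sampled sets.
\end{proof}

\section{Proofs I: From Labelled Trees to Convex Losses}

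Fix $0<\epsilon\le1/2$, integers $k\ge1$ and $L\ge2$, and a power of two
\begin{equation}\label{eq:D}
D\ge\max\{k,\ (2000L/\epsilon^3)^6\}.
\end{equation}
Let $\FF$ be the field with $q=D^2$ elements. Consider the tree whose nodes are the words over $\FF$ of length at most $L$. Its root is the empty word $\emptyset$, and the children of $v$ are the words $vc$ with $c\in\FF$.

A \emph{scheme} assigns to each internal node $v$ a set $\cG_v$ of polynomials of degree at most $D$ and, if $v\neq\emptyset$, a map $\Delta_v:\cG_v\to\FF$. A labelling $b$ of the non-root nodes by elements of $\FF$ is \emph{valid} if each internal node $v$ has a polynomial $g_v\in\cG_v$ with
\[
b(vc)=g_v(c)\ \text{ for all }c\in\FF,\qquad\text{and}\qquad b(v)=\Delta_v(g_v)\ \text{ if }v\ne\emptyset .
\]
We call $g_\emptyset$ the \emph{secret} of $b$. All our lower bounds follow from one statement.

\begin{theorem}\label{thm:tree}
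Fix a scheme and a closed convex $K\subseteq\{y\in\R^k:\|y\|\le1/2\}$. For each $a\in\cG_\emptyset$ let $z_a\in K$ satisfy
\begin{equation}\label{eq:slack}
2\ip{z_a}y-\|z_a\|^2\ge\epsilon^3\qquad\text{for all }y\in K.
\end{equation}
Then there are $d\le D^{12}$ and, for each valid labelling $b$, a loss $F_b$ on $\R^d$ with set of minimizers $K$, such that:
\begin{enumerate}
\item[(a)] If $b$ has secret $a$, then GD on $F_b$ satisfies $\|w^{(t)}-z_a\|\le4\epsilon$ whenever $\log_2(\eta t)\ge q^{L+3}$.
\item[(b)] For each $w\in\R^d$ there is a set $I(w)$ of at most $d$ leaves such that labellings that agree on $I(w)$ give losses that agree near $w$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this appendix. Set
\[
m=\lceil24L/\epsilon^3\rceil,\qquad\gamma=1/(10m),\qquad W=\lceil6/\epsilon^3\rceil .
\]
By \eqref{eq:D} we have $D\ge(8/\gamma)^6\ge L$. Hence $q\ge L(8/\gamma)^6$, $L/q\le1/D\le\gamma/2$ and $3W/q\le\epsilon^2$.

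\subsection{Transfers}

\begin{lemma}\label{lem:spiral}
There are rational points $P_l=(\alpha_l,\beta_l)\in\R_+^2$, $0\le l\le m$, of norm at most $1$, with $P_0=(1,0)$, $P_m=(0,\kappa)$, $\kappa\ge1-3/m$ and $\alpha_l$ decreasing. For $l\ge1$, the half-plane $H_l=\{P:\ip{P_l-P_{l-1}}{P-P_l}\ge0\}$ contains:
\begin{enumerate}
\item[(i)] the points $(\alpha,\beta_{l'})$ with $l'\ge l$ and $\alpha\le\alpha_{l'}$;
\item[(ii)] the square $[-\gamma,\gamma]^2$, in its interior;
\item[(iii)] the segment $\{0\}\times[0,\kappa]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_l$ be $1-m^{-2}$ times the projection of $P_{l-1}$ on the line spanned by $(m-l,l)$. The angle $\varphi_l$ between consecutive lines has $\sin\varphi_l\le2/m$. So
\[
\kappa\ge(1-m^{-2})^m(1-4m^{-2})^{m/2}\ge1-3/m .
\]
The norms decrease and the polar angles increase from $0$ to $\pi/2$, so $\alpha_l$ decreases.

In the radial and counterclockwise tangential directions at $P_l$, the step is
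\[
P_l-P_{l-1}=\|P_{l-1}\|\,(-m^{-2}\cos\varphi_l,\ \sin\varphi_l).
\]
For $l'\ge l$, the radial component of $P_{l'}-P_l$ is nonpositive and its tangential component is nonnegative. Hence $P_{l'}\in H_l$, and (i) follows because $\alpha_l<\alpha_{l-1}$.

The step has norm at most $3/m$, and its inner product with $-P_l$ is at least $m^{-2}\|P_l\|^2\ge1/(2m^2)$. So $H_l$ contains the disc of radius $1/(6m)>\sqrt2\gamma$ about the origin. This gives (ii), and (iii) follows by convexity.
\end{proof}

A \emph{transfer} is specified by an amplitude $\rho>0$ and a list of \emph{branches} $e\to e'$, each an orthonormal pair consisting of a source and a target. It contributes to a path the $m$ sets
\[
\big\{x:\ (\ip ex,\ip{e'}x)\in\rho H_l\ \text{ for every branch } e\to e'\big\},\qquad l=1,\dots,m .
\]
We use a transfer when the current point is $x'+\rho e$, where $e\to e'$ is one of the branches, called \emph{live}, and $x'\perp e,e'$. The next $m$ points of the path are $x'+\rho(\alpha_le+\beta_le')$. Each is the projection of its predecessor on the corresponding half-space of the live branch. So only the membership condition in \eqref{eq:path} will need checking.

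\subsection{Decoding the Tree}

Let $\cM=\cB_0\oplus\dots\oplus\cB_{L-1}$, where each block $\cB_j$ is a copy of $\R^{\FF\times\FF}\otimes\R^{\FF\times(\FF\cup\{*\})}$. The symbol $*$ is a blank. For an internal node $v$ of depth $j$, define unit vectors in $\cB_j$ by
\[
e_{vc,\sigma}=u_v\otimes\mathbf 1_{(c,\sigma)},\qquad f_{v,g}=q^{-1/2}\sum_{c\in\FF}e_{vc,g(c)} .
\]
Here $\sigma\in\FF\cup\{*\}$, and $g$ is a polynomial or the constant $*$. Distinct $g,g'\in\cG_v$ agree at no more than $D$ points, so
\begin{equation}\label{eq:agree}
0\le\ip{f_{v,g}}{f_{v,g'}}\le1/D .
\end{equation}

Start at $f_{\emptyset,*}$ and visit the children of the root in order. A \emph{visit} of a non-root node $v$ of depth $j$ is defined as follows.
\begin{itemize}
\item If $v$ is a leaf, perform the transfer $e_{v,*}\to e_{v,b(v)}$ with amplitude $q^{-j/2}\kappa^{j-1}$.
\item Otherwise, \emph{open} $v$ by the transfer $e_{v,*}\to f_{v,*}$ with amplitude $q^{-j/2}\kappa^{j-1}$. Then visit its children in order. Then \emph{close} $v$ by the transfer with branches $f_{v,g}\to e_{v,\Delta_v(g)}$, $g\in\cG_v$, and amplitude $q^{-j/2}\kappa^{2L-j-1}$. Its live branch is $g=g_v$.
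\end{itemize}
Only the sets of the leaf transfers depend on $b$.

By induction from the leaves, a visit of $v$ replaces the summand $q^{-j/2}\kappa^{j-1}e_{v,*}$ by $q^{-j/2}\kappa^{2L-j}e_{v,b(v)}$. The blocks $\cB_j,\dots,\cB_{L-1}$ are zero before and after it. When a transfer at $v$ begins, the rest of the point has no component in $\cB_j$ or along any $e_{v,\sigma}$, so it is orthogonal to the live branch, as required.

Put $\Lambda=\kappa^{2L-1}$. Then $\Lambda^2\ge1-12L/m\ge1-\epsilon^3/2$, and every amplitude at depth $j$ lies in $[\frac12q^{-j/2},q^{-j/2}]$. All points of the path have norm at most $1$. At each of them, the component in $\cB_j$ is zero or has the form
\begin{equation}\label{eq:inv}
u_v\otimes y,\qquad 0\le y(c,\sigma)\le q^{-(j+1)/2},
\end{equation}
where $v$ is the node of depth $j$ whose visit is in progress. We regard the root as always in progress.

\begin{lemma}\label{lem:decode}
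If $b$ is valid with secret $a$, this is a monotone path from $f_{\emptyset,*}$ to $\Lambda f_{\emptyset,a}$, and all its sets contain $0$.
\end{lemma}

\begin{proof}
The endpoint was computed above, and the sets contain $0$ by Lemma~\ref{lem:spiral}(ii). Fix step $l$ of a transfer of amplitude $\rho$ at a node $v$ of depth $j$, and fix a branch $e\to e'$. For a point $x$ reached at this step or later, we show that $P=(\ip ex,\ip{e'}x)/\rho$ lies in $H_l$.

\emph{During the transfer,} say at step $l'\ge l$. For the live branch, $P=P_{l'}$. For another branch, \eqref{eq:agree} puts the first coordinate in $[0,\alpha_{l'}/D]$. The second is $\beta_{l'}$ if the two branches share their target, and $0$ otherwise. So (i) or (ii) applies.

\emph{After the transfer, until the visit of the parent ends.} The block $\cB_{j-1}$ belongs to the parent. The block $\cB_j$, if present, is zero or belongs to $v$ or to a sibling of $v$. By \eqref{eq:code}, a sibling contributes nothing along any $f_{v,g}$.

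For an opening transfer, the coordinate along $e_{v,*}$ stays zero. The coordinate along $f_{v,*}$ only decreases from $\kappa\rho$, since the blanks of the children are only removed. For a closing or leaf transfer, the coordinate along every source is zero. The coordinate along each target is $0$ or $\kappa\rho$, and only decreases when the parent closes. In all cases (iii) applies.

\emph{After the visit of the parent.} The blocks $\cB_{j-1}$ and $\cB_j$ are zero or belong to nodes other than the parent and $v$. By \eqref{eq:code} and \eqref{eq:inv}, all of $\ip{e_{v,\sigma}}x$ and $\ip{f_{v,g}}x$ lie in $[0,q^{-j/2}/D]\subseteq[0,\gamma\rho]$. So (ii) applies.
\end{proof}

\subsection{Moving to the Target}

We now work in $q$ copies of $\R^k\oplus\cM$, with inner product $\frac1q\sum_{p=1}^q\ip{x_p}{x_p'}$. The dimension is
\[
d=q\big(k+Lq^3(q+1)\big)\le D^{12}.
\]
We identify $y\in\R^k$ with the point that equals $(y,0)$ in every copy. Multiplying across the copies by the Sylvester--Hadamard matrix of order $q$, and dividing by $q$, is a rational isometry onto standard $\R^d$. It turns this identification into the usual one.

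\begin{lemma}\label{lem:steer}
If $b$ is valid with secret $a$, there is a monotone path of length $N<q^{L+2}$ with $\|x_0\|\le\epsilon$, $\|x_N-z_a\|\le2\epsilon$ and all $\|x_i\|\le1$, whose sets all contain $K$. Each set either is independent of $b$ or is a set of a leaf transfer, applied to one copy.
\end{lemma}

\begin{proof}
Write $f=f_{\emptyset,*}$ and $o_a=\Lambda f_{\emptyset,a}$. Define the state of a copy of \emph{age} $\tau$ by
\[
\pi_a(\tau)=\begin{cases}
0,&\tau\le0,\\
\min\{\tau/W,1\}\,f,&0<\tau\le2W,\\
(1-\theta)o_a+\theta z_a,\quad \theta=\min\{(\tau-2W)/W,1\},&\tau>2W .
\end{cases}
\]
Let $X_{s,a}$ be the point whose $p$-th copy is $\pi_a(s-p)$.

The path consists of rounds $s=3W+1,\dots,q$. Round $s$ begins with a single \emph{joint step}, which arrives at $X_{s,a}$. It then runs the path of Lemma~\ref{lem:decode} in the copy of age $2W$, replacing $f$ by $o_a$. The starting point $x_0$ is where round $3W$ would end. At most $3W$ copies are nonzero at the start, and at most $3W$ differ from $z_a$ at the end. Since $3W/q\le\epsilon^2$, the norm bounds follow. Also $N\le q(1+4mq^L)<q^{L+2}$.

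The joint step adds $f/W$ to each of the $W$ \emph{charging} copies, of new ages $1,\dots,W$. It adds $(z_a-o_a)/W$ to each of the $W$ \emph{discharging} copies, of new ages $2W+1,\dots,3W$. Call this displacement $\xi_{s,a}$. To the joint step we attach the set
\[
\big\{x:\ \ip{\xi_{s,a'}}{x-X_{s,a'}}\ge0\ \text{ for all }a'\in\cG_\emptyset\big\},
\]
which does not depend on $b$. The step is the projection on the half-space with $a'=a$, so again only membership needs checking.

After a copy has decoded the tree, its component in $\cM$ stays on the segment $[0,o_a]$. Points of $K$ have component $0$. By Lemma~\ref{lem:decode}, this settles the sets of the transfers.

Now fix a round $s$ and $a'\in\cG_\emptyset$. Index both the charging and the discharging copies of this round by their progress $\theta\in\{1/W,\dots,1\}$, and write $x_\theta^+$ and $x^-_\theta$ for the corresponding components of $x$. Then
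\begin{equation}\label{eq:joint}
q\ip{\xi_{s,a'}}{x-X_{s,a'}}=\operatorname*{avg}_\theta\big(\ip f{x^+_\theta}-\theta\big)+\operatorname*{avg}_\theta\big\langle z_{a'}-o_{a'},\ x^-_\theta-(1-\theta)o_{a'}-\theta z_{a'}\big\rangle .
\end{equation}
The average of $\theta$ is $\bar\theta=\frac12+\frac1{2W}\le\frac23$. There are two cases.

\emph{Points of rounds $s,\dots,s+W-1$.} The charging copies have age below $2W$, so the first average is nonnegative. Also $x^-_\theta=(1-\theta')o_a+\theta'z_a$ for some $\theta'\ge\theta$. If $a'=a$, each term of the second average equals $(\theta'-\theta)\|z_a-o_a\|^2\ge0$. If $a'\ne a$, it equals
\[
\theta'\ip{z_{a'}}{z_a}-\theta\|z_{a'}\|^2+(1-\theta)\Lambda^2-(1-\theta')\ip{o_{a'}}{o_a}\ \ge\ -\frac\theta4+\frac{1-\theta}2 ,
\]
by \eqref{eq:slack}, \eqref{eq:agree} and $\Lambda^2-1/D\ge1/2$. The average is nonnegative because $\bar\theta\le2/3$.

\emph{Points of later rounds, and points of $K$.} Now $\ip f{x^+_\theta}\ge0$, and all $x^-_\theta$ equal one point $y\in K$. So \eqref{eq:joint} is at least
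\[
-\bar\theta+\ip{z_{a'}}y-\bar\theta\|z_{a'}\|^2+(1-\bar\theta)\Lambda^2\ \ge\ \frac12\Big(2\ip{z_{a'}}y-\|z_{a'}\|^2-(1-\Lambda^2)-\frac3W\Big).
\]
This is nonnegative by \eqref{eq:slack}, since $1-\Lambda^2$ and $3/W$ are both at most $\epsilon^3/2$.
\end{proof}

The point $x_0$ depends on the secret, whereas GD starts at the origin. Nonexpansiveness will absorb this difference.

\subsection{The Loss Function}

Far from the path, exponentially many of the sets $C_i$ can be violated at once. We therefore mask the loss outside a neighborhood of a polytope $C_0$.

Let $U=\{y\in\R^{\FF\times\FF}:0\le y\le q^{-1/2},\ \|y\|_1\le\sqrt q\}$. It contains $0$ and every $u_v$, and it lies in the unit ball. A \emph{slice} of $\cB_j$ is the vector in $\R^{\FF\times\FF}$ obtained by fixing $(c,\sigma)$. Let $C_0$ consist of the points such that, in each copy, the $\R^k$ component lies in $[-1,1]^k$ and each slice of each $\cB_j$ lies in $q^{-(j+1)/2}U$. This polytope has diameter at most $d$. It contains $K$ and, by \eqref{eq:inv}, the whole path.

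Take $C_1,\dots,C_N$ from Lemma~\ref{lem:steer} and set $C_{N+1}=K$. With $\delta=q^{-L}$, $\mu=q^{-2L-14}$ and $h(w)=\dist(w,C_0)$, define
\[
A(w)=\frac12\sum_{i=1}^{N+1}\mu^i\dist(w,C_i)^2,\qquad B(w)=\frac12h(w)^2,
\]
\begin{equation}\label{eq:F}
F_b(w)=\frac1{17}\max_{0\le\vartheta\le1}\Big\{(1-\vartheta)A(w)+\vartheta B(w)-\frac{\delta^2\vartheta^2}2\Big\}.
\end{equation}
This function is convex. It is at least $A/17$ and vanishes on $K$, so its set of minimizers is exactly $K$. The maximizing $\vartheta$ is $(B-A)/\delta^2$ clipped to $[0,1]$, and
\[
17\nabla F_b=(1-\vartheta)\nabla A+\vartheta\nabla B .
\]
In particular, $17\nabla F_b=\nabla A$ on $C_0$.

Since $K\subseteq C_i$ for all $i\ge0$, we have $\dist(w,C_i)\le h+d$. As $\mu\le\delta^2/(8d^2)$, this gives $A\le\mu(h+d)^2\le(h^2+\delta^2)/4$. Consequently
\begin{equation}\label{eq:mask}
17F_b=B-\delta^2/2\qquad\text{on the open set }\{h>\sqrt5\,\delta\}.
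\end{equation}
On the open set $\{h<3\delta\}$ we have $\|\nabla B\|\le3\delta$ and $\|\nabla A\|\le2\mu(3\delta+d)\le\delta$. Both $\nabla A$ and $\nabla B$ are $1$-Lipschitz. So the local Lipschitz constant of $17\nabla F_b$ there is at most $1+\|\nabla B-\nabla A\|^2/\delta^2\le17$. The two open sets cover the space. Hence $\nabla F_b$ is $1$-Lipschitz, and $F_b$ is a loss.

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:treeproof}

\begin{proof}[Proof of (a)]
Let $\Psi(w)=w-\eta\nabla F_b(w)$ and $\eta'=\eta/17$. Fix $1\le i\le N$. By \eqref{eq:path}, the segment $[x_{i-1},x_i]$ lies in $C_0,\dots,C_{i-1}$, and $\Pi_{C_i}$ maps all of it to $x_i$. Its points are within distance $2$ of $K$. So for $y$ on this segment,
\[
\big\|\Psi(y)-\big(y-\eta'\mu^i(y-x_i)\big)\big\|\le4\eta'\mu^{i+1}.
\]
Apply this to the points $x_i+(1-\eta'\mu^i)^\tau(x_{i-1}-x_i)$ for $\tau=0,1,\dots$. Since $\Psi$ is nonexpansive, the errors add, and
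\[
\|\Psi^\tau(x_{i-1})-x_i\|\le4\eta'\mu^{i+1}\tau+2\exp(-\eta'\mu^i\tau).
\]
Choose an integer $\tau_i$ with $\eta'\mu^i\tau_i\in[\mu^{-1/2},2\mu^{-1/2}]$. The bound is then at most $10\sqrt\mu$. For $t_*=\sum_i\tau_i$, nonexpansiveness gives
\[
\|w^{(t_*)}-z_a\|\le\|x_0\|+10N\sqrt\mu+\|x_N-z_a\|\le\epsilon+10q^{-5}+2\epsilon\le4\epsilon .
\]
Since $\Psi$ fixes $z_a$, the same bound holds at all later times. Finally $\eta t_*\le\mu^{-N-1}$, so $\log_2(\eta t_*)\le q^{L+2}(2L+14)\log_2q\le q^{L+3}$.
\end{proof}

\begin{proof}[Proof of (b)]
If $h(w)\ge3\delta$, take $I(w)=\emptyset$, by \eqref{eq:mask}. Otherwise each copy of $w$ is within $3\delta\sqrt q\le q^{-L/2}$ of the corresponding copy of a point of $C_0$. Hence each slice of $\cB_j$ has norm at most $2q^{-(j+1)/2}$.

Call an internal node $v$ of depth $j$ \emph{heavy} in copy $p$ if
\[
|\ip{e_{vc,\sigma}}{w_p}|>\tfrac\gamma2\,q^{-(j+1)/2}\qquad\text{for some }(c,\sigma).
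\]
This does not depend on $b$. Applying Lemma~\ref{lem:list} to each slice, a copy has at most $q(q+1)\cdot32/\gamma^2\le q^2(q+1)$ heavy nodes at each depth.

Suppose that neither a non-root node $v$, of depth $j$, nor its parent is heavy in copy $p$; leaves are never heavy. Then every source and target of a transfer at $v$ has inner product at most $\frac\gamma2q^{-j/2}$ with $w_p$ in absolute value. By Lemma~\ref{lem:spiral}(ii), $w$ is in the interior of all sets of these transfers, whatever the labelling. Their terms in $A$ therefore vanish near $w$.

Let $I(w)$ be the set of leaves whose parent is heavy in some copy. It has at most $q\cdot q^2(q+1)\cdot q\le d$ elements, and near $w$ no other leaf affects $F_b$.
\end{proof}

\section{Proofs II: The Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Choosing the targets.}
It suffices to obtain error $O(\epsilon)$ for rational $\epsilon\le1/2$. Replacing $F$ by $4F(\cdot/2)$ preserves smoothness and doubles the iterates, so we may assume that $K$ lies in the ball of radius $1/2$. If $\|w^\star\|\le\epsilon$, use $\frac12\dist(\cdot,K)^2$ for every $z$; the iterates and $\Fej(K)$ are then within $\epsilon$ of $w^\star$. So assume $\|w^\star\|>\epsilon$.

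Take an $\epsilon$-net $\{z'_a\}\subseteq\Fej(K)$ of size at most $(3/\epsilon)^k$, and put $z_a=(1-\epsilon)z'_a+\epsilon w^\star$. For $y\in K$, the concave function $z\mapsto2\ip zy-\|z\|^2$ is nonnegative at $z_a'$ and at least $\|w^\star\|^2$ at $w^\star$. This proves \eqref{eq:slack}. Every point of $\Fej(K)$ is within $2\epsilon$ of some $z_a$.

\paragraph{Choosing the scheme.}
Let $D$ be the least power of two that is at least both $k\log_2(3/\epsilon)$ and $(2000(\log_2Q+14)/\epsilon^3)^6$. Let $L=\lceil\log_DQ\rceil+13$. Then \eqref{eq:D} holds, $Qd\le D^{L-1}$, and $q^{L+3}\le Q^2D^{34}$.

Index the targets by distinct polynomials $a$ of degree at most $D$, and let $\cG_\emptyset$ be the set of these polynomials. At every other internal node, let $\cG_v$ contain all polynomials of degree at most $D$, and let $\Delta_v(g)$ be the coefficient of $X^D$.

Given a secret $a$, draw a valid labelling from the root downward. At each non-root internal node, choose $g_v$ uniformly subject to $\Delta_v(g_v)=b(v)$.

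\begin{lemma}\label{lem:share}
For a non-root node $v$ of height $j$, the joint law of the labels of any set of fewer than $(D+1)^j$ leaves below $v$ does not depend on $b(v)$.
\end{lemma}

\begin{proof}
For $j=0$ the set is empty. For $j>0$, at most $D$ children have $(D+1)^{j-1}$ or more of these leaves below them. The labels of those children are independent and uniform whatever $b(v)$ is, because the $D$ lower coefficients of $g_v$ are. Given the labels of all children, their subtrees are independent. By induction, the law of the chosen leaves below each remaining child does not depend on its label.
\end{proof}

For $z\in\Fej(K)$, pick $a$ with $\|z-z_a\|\le2\epsilon$, and let $\cD_z$ be the law of $F_b$ for a random labelling with secret $a$. Theorem~\ref{thm:tree} gives items 1 and 2, with error $6\epsilon$ and the required bounds on $d$ and $T_0$.

For item 3, fix the randomness of the algorithm. By Theorem~\ref{thm:tree}(b), it is simulated by a decision tree that reads at most $Qd<(D+1)^{L-1}$ leaf labels. Following a given branch of this decision tree means that a fixed set of that many leaves takes fixed values. By Lemma~\ref{lem:share}, applied to the children of the root, the probability of this event does not depend on $a$. \qed

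\subsection{Proof of Theorem~\ref{thm:reg} and Corollary~\ref{cor:gen}}

Let $z_1,\dots,z_M\in\Fej(K)$ be an $\epsilon/2$-net, with $M\le(6/\epsilon)^k$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$ and $MQ$ probes. The dimension remains $\mathrm{poly}(k,1/\epsilon,\log Q)$. Let $S_a$ be the support of $\cD_{z_a}$, and let $Y_a=\{w_F:F\in S_a\}$. These sets are finite.

Start with $E_0=\bigcup_aS_a$. For $j=1,\dots,M$, choose $(F_j,a_j,w_j)$ to minimize $r(F,w)$ over all triples with
\[
F\in E_{j-1},\qquad a\notin\{a_1,\dots,a_{j-1}\},\qquad w\in Y_a .
\]
Let $E_j$ consist of the losses in $E_{j-1}$ that answer the probes used to compute $r(F_j,w_j)$ as $F_j$ does.

Membership in $E_M$ can be tested with $MQ$ probes. Since $F_M\in E_M$, the test accepts with positive probability under some $\cD_{z_a}$. By item 3 of Theorem~\ref{thm:main}, it does so under all of them. Hence there is $F\in E_M\cap S_{a_M}$. The triple $(F,a_M,w_F)$ was a candidate at every stage, so
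\[
r(F,w_j)=r(F_j,w_j)\le r(F,w_F)\qquad\text{for all }j .
\]
Each $w_j$ lies in $K$ and is within $\epsilon/2$ of $z_{a_j}$. Thus $K_{F,r}$ contains a point within $\epsilon/2$ of every point of the net, which proves the theorem.

For the corollary take $K=K_{6n}$ and $\epsilon=1/20$. Lemma~\ref{lem:feldman} gives the first item. The disc has diameter $1$, so $K_{F,r}$ contains two points at distance at least $0.9$. Their midpoint minimizes $F$, and its penalty is at most $r(F,w_F)-0.81\lambda/8$. \qed

\subsection{Proof of Theorem~\ref{thm:pspace}}

Rescale and move the two targets toward $w^\star$ as in Appendix~\ref{app:main}, so that \eqref{eq:slack} holds. All data remain rational.

\paragraph{The labelling.}
We follow \citet{shen}. We may assume that $\Phi$ is a prenex CNF formula in which each variable occurs at most three times. To arrange this, replace occurrences by fresh variables, tie them to the original variable by a cycle of implications, and quantify them existentially at the end. Let $\nu$ be the number of variables, and put $J=\nu(\nu+1)$ and $L=J+1$. Take the least power of two $D$ that satisfies \eqref{eq:D}.

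Let $R_J$ be the usual arithmetization of the CNF over $\FF$. It has degree at most $3$ in each variable. We obtain $R_{j-1}$ from $R_j$ by an operation on one variable $X_{i(j)}$. Writing $R^0,R^1$ for $R_j$ with this variable set to $0$ and $1$, the operations are
\[
R^0R^1\quad(\forall),\qquad1-(1-R^0)(1-R^1)\quad(\exists),\qquad(1-X_{i(j)})R^0+X_{i(j)}R^1\quad(\text{linearization}).
\]
Process the quantifiers from the innermost outward, and linearize all $\nu$ variables before each one. Linearization preserves the values on Boolean inputs. Every $R_j$ has degree at most $3$ in each variable, and $R_0$ is the constant truth value of $\Phi$.

For a node $v=(c_0,c_1,\dots,c_j)$, obtain $\chi(v)\in\FF^\nu$ from the zero vector by writing $c_1,\dots,c_j$, in order, into the positions $i(1),\dots,i(j)$. Set $b(v)=R_j(\chi(v))$.

At the root, let $\cG_\emptyset$ consist of the constants $0$ and $1$. At other internal nodes, let $\cG_v$ consist of the $q^4$ polynomials of degree at most $3$. Let $\Delta_v(g)$ apply the operation that defines $R_j$ to $g(0)$ and $g(1)$, at the point $\chi(v)$. The labelling is valid: $g_v$ is the restriction of $R_{j+1}$ to the line through $\chi(v)$ in direction $i(j+1)$. Its secret is the truth value of $\Phi$. Theorem~\ref{thm:tree} gives a loss $F_\Phi=F_b$ with the required limit.

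\paragraph{Efficiency.}
Leaf labels and the maps $\Delta_v$ are computable in polynomial time. Since $\sqrt q$ is an integer, every $C_i$ is a rational polyhedron of polynomial size. Given a copy, a node and a step of one of its transfers, we can write down this polyhedron and compute its index $i$ in binary. Projections on rational polyhedra are computable exactly in polynomial time \citep{ktk}.

Given $w$, first compute $h(w)^2$. If $h(w)\ge3\delta$, use \eqref{eq:mask}. Otherwise list the heavy nodes by Lemma~\ref{lem:list}. By Appendix~\ref{app:treeproof}, the only terms of $A$ that can be nonzero come from heavy nodes and their children, from the joint steps, and from $K$. There are polynomially many of these. So $A(w)$ and the coordinates of $\nabla A(w)$ are \emph{short sums}: sums of polynomially many terms $\zeta2^{-e}$, where the rational $\zeta$ and the integer $e$ have polynomial bit length. Sums and products of two short sums are short sums.

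A short sum can be evaluated to relative error $2^{-\ell}$ as follows. Clear denominators, so that there are $M$ terms with integer coefficients of magnitude at most $2^\beta$. Sort the exponents, cut the list at gaps larger than $\beta+\ell+\log_2M+2$, and add each group exactly. The first group with a nonzero total exceeds all later terms combined by a factor $2^{\ell+2}$. If there is no such group, the sum is zero.

This procedure also determines signs. It therefore decides whether the maximizer $\vartheta$ in \eqref{eq:F} is $0$, $1$ or $(B-A)/\delta^2$. In each case $F_\Phi(w)$ and the coordinates of its gradient are short sums, which we evaluate in the same way. \qed

\section{Proof of Theorem~\ref{thm:chain}}

Assume $\min F=0$. We use three standard facts about GD:
\[
\|w^{(t)}-w^\star\|\le1,\qquad F(w^{(t)})\le\frac1{2\eta t},\qquad \frac\eta2\|\nabla F(w^{(t)})\|^2\le F(w^{(t)})-F(w^{(t+1)}).
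\]
Set $s_0=\eta t_0$, $s_{j+1}=\min\{(1+1/t_0)s_j,\eta T\}$ and $h_j=s_{j+1}-s_j$. Then $s_J=\eta T$ after $J=O(t_0\log T)$ steps. Let $x(s)$ and $y(s)$ be the piecewise linear curves with $x(\eta t)=w^{(t)}$ and $y(s_j)=y_j$.

On its $t$-th piece, $-\dot x=\nabla F(w^{(t)})$. Convexity, smoothness and the third fact give, for all $w$,
\[
F(w)\ge F(x)-\ip{\dot x}{w-x}-\big(F(w^{(t)})-F(w^{(t+1)})\big).
\]
On its $j$-th piece, $-\dot y=\nabla F(y_{j+1})$. There $F(y)\le F(y_j)$ and $\ip{\nabla F(y_{j+1})}{y-y_{j+1}}\ge0$, so
\[
F(w)\ge F(y)-\ip{\dot y}{w-y}-\big(F(y_j)-F(y_{j+1})\big).
\]
Take $w=y$ in the first inequality and $w=x$ in the second. Add them and integrate over $[s_0,s_J]$. Using $h_j\le s_j/t_0$ and summation by parts,
\begin{align*}
\tfrac12\|w^{(T)}-y_J\|^2&\le\eta F(y_0)+\sum_jh_j\big(F(y_j)-F(y_{j+1})\big)\\
&\le\frac1{2t_0}+\frac1{t_0}\Big(s_0F(y_0)+\sum_jh_jF(y_{j+1})\Big).
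\end{align*}
Here $s_0F(y_0)\le1/2$. Convexity gives $2h_jF(y_{j+1})\le\|y_j-w^\star\|^2-\|y_{j+1}-w^\star\|^2$, so the last sum is also at most $1/2$. Hence $\|w^{(T)}-y_J\|^2\le3/t_0\le\epsilon^2$. \qed

\end{document}
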